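# Sharp Worst-Case Bounds for Constrained Policy Optimization with Exact KL Projection

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much safety is lost when a policy update is split into a trust-region step on the reward and a Kullback-Leibler (KL) projection onto the linearized constraint, as in Projection-Based Constrained Policy Optimization (PCPO). We treat the exact update, with tabular policies, one constraint, rewards and costs in $[0,1]$, and a fixed discount factor. Let $\delta$ be the trust-region radius, and let $\kappa\ge2$ bound the ratio between the visitation probabilities of a state under any two policies. We show that, from a feasible policy, the worst-case constraint violation within $K$ updates is $\Theta(\min\{1,\kappa\delta\min\{K,\kappa\}\})$. For small $\delta$, the worst-case reward loss of one such update is $\Theta(\min\{1,\kappa\delta\})$. The published $O(\sqrt\delta)$ guarantees therefore improve to $O(\delta)$ when $\kappa$ is bounded, and are false as stated when it is not. We also give a fixed five-state problem on which recovery fails permanently. For every sufficiently small $\delta$, there is an open set of infeasible initial policies from which PCPO keeps a nearly maximal cost forever, although every projection problem is strictly feasible and a zero-cost policy exists.

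## 1 Introduction

A reinforcement learning (RL) agent that trains on a physical system must respect safety constraints while it learns. Algorithms for this setting are thus judged by the worst policy they deploy, and their analyses bound the harm done by each update.

Constrained Policy Optimization (CPO) (Achiam et al., 2017) imposes a trust region and a linearized cost constraint together. The two sets may be disjoint when the current policy is infeasible. PCPO (Yang et al., 2020) avoids this by imposing them in turn: it improves the reward inside the trust region and then projects onto the linearized constraint. Yang et al. state that, with KL projection, this split costs nothing in the worst case. From a feasible policy they obtain the $O(\sqrt\delta)$ bounds of CPO, and they extend these bounds to infeasible policies.

We determine the actual cost of the split for the exact update, with tabular policies, one constraint and payoffs in $[0,1]$. It is governed by the distribution mismatch $\kappa$, which does not appear in the published bounds. For a fixed discount factor, the violation $b_k$ after $k$ updates satisfies
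$$b_{k+1}\le(1-1/\kappa)\max\{b_k,0\}+O(\kappa\delta),$$
and we construct problems that attain both terms. The worst-case violation from a feasible start is thus of order $\min\{1,\kappa\delta\}$ after one update and $\min\{1,\kappa^2\delta\}$ over a run. A feasible CPO update has violation $O(\delta)$ for every $\kappa$. With $\kappa$ of order $1/\delta$, our examples contradict both performance theorems of Yang et al.

We then drop the bound on $\kappa$. On a single five-state problem, for any sufficiently small constant radius, PCPO can stay far from feasibility forever. The same holds for radii that decay polynomially or geometrically. The failure is caused by the reward step that PCPO keeps taking while it recovers.

Our results concern the update for which the performance theorems of Yang et al. are stated. They do not cover its closed-form approximation for neural policies or the $L^2$ projection. We have not optimized the dependence on the discount factor.

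## 2 Preliminaries

We work with a finite constrained Markov decision process (CMDP) (Altman, 1999) with initial distribution $\mu$, reward $R$ and cost $C$ in $[0,1]$, threshold $h$, and discount factor $\gamma\in(0,1)$. Put $\Gamma\doteq1/(1-\gamma)$. The expected discounted reward and cost are $J^R$ and $J^C$, and a policy is *feasible* if $J^C\le h$. We write $Q^\pi_R,Q^\pi_C\in[0,\Gamma]$ for the action values and $d^\pi$ for the normalized discounted state distribution. The action distribution of $\pi$ at state $s$ is $\pi_s$.

For either payoff, Kakade & Langford (2002) show that
$$J(\pi')-J(\pi)=\Gamma\sum_s d^{\pi'}(s)\,\langle\pi'_s-\pi_s,Q^\pi(s,\cdot)\rangle.\tag{1}$$
Replacing $d^{\pi'}$ by $d^\pi$ gives the linearization
$$\hat J_\pi(\pi')\doteq J(\pi)+\Gamma\sum_s d^{\pi}(s)\,\langle\pi'_s-\pi_s,Q^\pi(s,\cdot)\rangle.$$

A CMDP has *mismatch at most $\kappa$* if $0<d^\pi(s)\le\kappa\,d^{\pi'}(s)$ for all $s,\pi,\pi'$. We always take $\kappa\ge2$. Since $d^{\pi'}\ge\mu/\Gamma$, the usual assumption $d^\pi\le\kappa_0\mu$ for all $\pi$, with $\mu>0$, gives mismatch at most $\Gamma\kappa_0$.

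## 3 Worst-Case Performance of PCPO

The two steps below are optimized over all stationary policies.

**Reward Improvement Step.**
$$\pi^{k+\frac12}\in\arg\max_\pi\ \hat J^R_{\pi^k}(\pi)\quad\text{s.t.}\quad\mathbb E_{s\sim d^{\pi^k}}\,\mathrm{KL}(\pi_s\|\pi^k_s)\le\delta.$$

**Projection Step.**
$$\pi^{k+1}=\arg\min_\pi\ \mathbb E_{s\sim d^{\pi^k}}\,\mathrm{KL}(\pi_s\|\pi_s^{k+\frac12})\quad\text{s.t.}\quad\hat J^C_{\pi^k}(\pi)\le h.$$

The factor $\Gamma$ in $\hat J^C$ is missing from Eq. (3) of Yang et al. (2020). It is present in their proof and in Yang et al. (2021), and it makes no difference when $J^C(\pi^k)=h$.

An update is *defined* if the projection problem has a finite value. Lagrangian duality then gives
$$\pi_s^{k+\frac12}\propto\pi_s^k\,e^{\eta Q_R^{\pi^k}(s,\cdot)},\qquad\pi_s^{k+1}\propto\pi_s^{k+\frac12}\,e^{-\lambda Q_C^{\pi^k}(s,\cdot)}.\tag{2}$$
Here $\eta\in(0,\infty)$ makes the trust-region constraint tight. If no such $\eta$ exists, every solution $\pi_s^{k+1/2}$ is supported on the actions that maximize $Q_R^{\pi^k}(s,\cdot)$ within the support of $\pi^k_s$. The multiplier $\lambda$ is $0$ if $\pi^{k+1/2}$ meets the linearized constraint. Otherwise $\lambda\in(0,\infty]$ makes that constraint tight, with $\lambda=\infty$ read as a limit.

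An update is *regular* if $\pi^k$ has full support, $\eta$ and $\lambda$ are finite, and the linearized constraint is strictly feasible. Both steps then have unique solutions. We write $b_k\doteq J^C(\pi^k)-h$, and $x^\pm\doteq\max\{\pm x,0\}$.

### 3.1 Matching Upper and Lower Bounds

Our first theorem covers feasible and infeasible policies together.

**Theorem 3.1 (Upper Bound under Bounded Mismatch).** *In a CMDP with mismatch at most $\kappa$, every defined update satisfies*
$$b_{k+1}\le(1-1/\kappa)\,b_k^++35\,\Gamma^4\kappa\delta.$$
*If $\pi^k$ is feasible, then also $J^R(\pi^{k+1})-J^R(\pi^k)\ge-35\,\Gamma^4\kappa\delta$.*

*Proof.* Deferred to Section S.1. ∎

The proof does not show that $\pi^{k+1}$ is close to $\pi^k$, which can be false. It shows that a projection that moves far must use a large $\lambda$, and that a large $\lambda$ leaves little room for the cost to rise at any state. The next theorem shows that the dependence on $\kappa$ and $\delta$ cannot be improved.

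**Theorem 3.2 (Matching Examples).** *Fix $\gamma\in(0,1)$, $\kappa\ge2$ and $\delta>0$. Each statement below holds for some CMDP with mismatch at most $\kappa$ that has a strictly feasible policy, and for some initial policy.*

*(a) Given $n\ge1$ and $b\in[0,\gamma/32]$, put $\Delta=\frac{\gamma}{64}\min\{\kappa\delta,1/n\}$. Then $b_0=b$, the first $n$ updates are regular, and*
$$b_1\ge(1-1/\kappa)b_0+\Delta,\qquad b_{k+1}\ge(1-2/\kappa)b_k+\Delta\quad(1\le k<n).$$

*(b) If $\delta\le(1-\gamma)/8$, then $b_0=0$, the first update is regular, and it lowers $J^R$ by at least $\frac{\gamma}{64}\min\{\kappa\delta,1\}$.*

*Proof.* Deferred to Sections S.2 and S.3. ∎

The idea behind (a) is as follows. At a state visited with probability about $1/\kappa$, the reward step can raise the cost by $\kappa\delta$ while spending only $\delta$ of its budget. Judged by the old action values, this state still looks slightly cheaper than the one the agent now visits. The projection has no trust region, so it sends the agent there. It also lowers the cost at the state being left, and the linearization counts this as progress.

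**Corollary 3.3 (Worst Case over a Run).** *Fix $\gamma$, and consider all CMDPs with mismatch at most $\kappa$ and all runs of $K\ge1$ defined updates from a feasible policy. Then*
$$\sup\ \max_{k\le K}b_k=\Theta\big(\min\{1,\ \kappa\delta\min\{K,\kappa\}\}\big).$$
*For $\delta\le(1-\gamma)/8$, the largest reward loss in one defined update from a feasible policy is $\Theta(\min\{1,\kappa\delta\})$. The constants depend only on $\gamma$.*

*Proof.* Iterating Theorem 3.1 gives $b_k\le35\Gamma^4\kappa\delta\min\{k,\kappa\}$, and $b_k\le\Gamma$ always. For the lower bound, apply Theorem 3.2(a) with $b=0$ and $n=K$ if $K\le\lceil\kappa/2\rceil$. Otherwise take $n=\lceil\kappa/2\rceil$; the CMDP can be chosen so that the remaining updates are defined (see the end of Section S.2). Bernoulli's inequality gives $b_n\ge\Delta\sum_{i<n}(1-2i/\kappa)\ge n\Delta/2$. The reward claim follows from Theorems 3.1 and 3.2(b). ∎

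The two theorems also give the speed of recovery. If $140\Gamma^4\kappa^2\delta\le b_0\le\gamma/32$, then $\lceil\kappa\log4\rceil$ defined updates always halve the violation, and $\lfloor\kappa/4\rfloor$ updates may fail to.

### 3.2 Consequences for the Published Bounds

Theorems 3.1 and 3.2 of Yang et al. (2020) bound the violation by
$$\gamma\Gamma^2\epsilon_C\sqrt{2\big(\delta+(b_k^+)^2\alpha_{\rm KL}\big)},$$
and the reward loss by the same expression with $\epsilon_R$. The numbers $\epsilon_C,\epsilon_R$ are at most the largest absolute cost and reward advantages. For tabular softmax policies, $\alpha_{\rm KL}^{-1}=2\,\mathbb E_{s\sim d^{\pi^k}}\mathrm{Var}_{\pi_s^k}Q_C^{\pi^k}(s,\cdot)$.

Take $\kappa=1+1/\delta$, $n=1$ and $\delta$ small in our Theorem 3.2. With $b_0=0$, their bounds are $O(\sqrt\delta)$, while the violation in (a) and the reward loss in (b) are at least $\gamma/64$. With $b_0=\delta$, the state $x_0$ of Section S.2 alone gives $\alpha_{\rm KL}=O(1/\delta)$, so the bound for infeasible policies fails too.

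Their proof exchanges the arguments of $\mathrm{KL}(\pi^{k+1/2}\|\pi^k)$. This is accurate for a fixed full-support policy as $\delta\to0$, but not uniformly over policies. Removing an action of small probability is cheap in one direction and arbitrarily expensive in the other.

## 4 Permanent Failure of Recovery

The examples of Theorem 3.2 depend on $\delta$ and last for finitely many updates. When the mismatch is unbounded, one small CMDP works for all small radii and for all time. We now let update $k$ use its own radius $\delta_k$.

**Theorem 4.1 (PCPO Need Not Recover).** *Fix $\gamma\in(0,1)$ and $\tau\in(0,1/8]$. There is a CMDP with five states, at most two actions per state and $h=\gamma^2\tau$, in which $\min_\pi J^C=0$, $\max_\pi J^C=\gamma^2$, and the following holds. For every $A\ge1$ there is a nonempty open set of initial policies such that, for all radii with*
$$\exp\big(-A(5/4)^k\big)\le\delta_k\le(1-\gamma)\tau/2,$$
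*every update is regular and $J^C(\pi^k)\ge\gamma^2(1-2\tau)$ for all $k\ge0$.*

*Proof.* Deferred to Section S.4. ∎

Since $\tau$ is arbitrary, the cost can stay as close as we like to its maximum while the threshold is close to zero. Yet every projection predicts a feasible policy. In particular, exact PCPO need not converge to the feasible set, even with decreasing radii.

## 5 Related Work

**Guarantees for constrained updates.** The bounds of Yang et al. (2020) are the closest earlier work. The same update underlies SPACE (Yang et al., 2021), and we know of no earlier counterexample or correction. Primal-dual natural policy gradient (Ding et al., 2020) and CRPO (Xu et al., 2021) have guarantees on average over the iterates that need no mismatch coefficient. They use prescribed step sizes rather than a projection. The form (2) is standard (see Neu et al., 2017), and identity (5) below is the Pythagorean identity of Csiszár (1975).

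**Failures of trust regions and projections.** Thomas et al. (2013) show that a Euclidean projection can be incompatible with a natural gradient step. In our examples both steps use the same divergence. Lazić et al. (2021) show that sampling noise can prevent the convergence of trust region policy optimization (TRPO; Schulman et al., 2015). Our examples have no noise.

**Comparison to CPO.** Li et al. (2022) bound the linearization error by a multiple of the average KL divergence, improving the square root in Achiam et al. (2017). Lemma S.2 is a Hellinger version of that fact, and we do not count it as a contribution. It shows that CPO has violation at most $4\Gamma^4\delta$ whenever its subproblem is feasible. Such bounds do not apply directly to PCPO, whose final policy can leave the trust region. The factor $\kappa$ measures the price of allowing this.

## 6 Conclusion

For exact tabular PCPO with KL projection and a fixed discount factor, we found the worst-case violation from a feasible start up to constants. Keeping it below a small constant throughout a run requires, and is ensured by, a radius of order $\kappa^{-2}$. Without a bound on $\kappa$, no radius guarantees recovery. Two questions remain: (1) the sharp dependence on $\gamma$, and (2) whether a violation of order $\kappa^2\delta$ can persist forever in a finite CMDP with mismatch at most $\kappa$.

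## S Supplementary Materials

Within one update we write $p=\pi^k$, $q=\pi^{k+1/2}$, $r=\pi^{k+1}$ and $\hat J=\hat J_p$. Action values are those of $p$, and $\mathbb E$ averages over $s\sim d^p$.

### S.1 Proof of Theorem 3.1: Upper Bound under Bounded Mismatch

Let $\mathrm{He}(p,q)\doteq\|\sqrt p-\sqrt q\|_2$. This Hellinger distance dominates total variation. Its square is jointly convex, does not increase under a Markov kernel, and is at most the KL divergence in either order. We need one lemma about a single state and one about the state distribution.

**Lemma S.1.** *Let $p,q$ be distributions on a finite set, let $f$ take values in $[0,1]$, and let $r\propto qe^{-\ell f}$ with $\ell\in(0,\infty]$. Then $\langle q-r,f\rangle\ge0$ and*
$$\langle r-p,f\rangle+\tfrac12\langle q-r,f\rangle\le(3+2/\ell)\,\mathrm{He}^2(p,q).$$

*Proof.* Let $v=\mathrm{Var}_qf$ and $c=1-e^{-\ell}$. The distribution $r^t\propto qe^{-tf}$ satisfies $r^t\ge e^{-t}q$ pointwise, so $\mathrm{Var}_{r^t}f\ge e^{-t}v$. Hence
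$$\langle q-r,f\rangle=\int_0^\ell\mathrm{Var}_{r^t}f\,dt\ge cv.$$
Pair the identity $q-p=2\sqrt q(\sqrt q-\sqrt p)-(\sqrt q-\sqrt p)^2$ with $f-\langle q,f\rangle$, and apply Cauchy–Schwarz:
$$\langle q-p,f\rangle\le2\sqrt v\,\mathrm{He}(p,q)+\mathrm{He}^2(p,q)\le\tfrac12cv+(1+2/c)\,\mathrm{He}^2(p,q).$$
Combine the two displays and use $1/c\le1+1/\ell$. ∎

**Lemma S.2.** *For policies $p,r$, let $m^2=\mathbb E\,\mathrm{He}^2(p_s,r_s)$. For either payoff, $|J(r)-\hat J(r)|\le4\Gamma^4m^2$.*

*Proof.* Let $D=\mathrm{He}(d^r,d^p)$, and write $d\otimes\pi$ for the state-action distribution $d(s)\pi_s(a)$. Each $d^\pi$ is a mixture of $\mu$, with weight $1-\gamma$, and the image of $d^\pi\otimes\pi$ under the transition kernel. Therefore
$$D\le\sqrt\gamma\,\mathrm{He}(d^r\otimes r,d^p\otimes p)\le\sqrt\gamma\,(D+m),$$
by the triangle inequality through $d^p\otimes r$. So $D+m\le m/(1-\sqrt\gamma)\le2\Gamma m$.

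The function $X_s=\langle r_s-p_s,Q(s,\cdot)\rangle$ satisfies $|X_s|\le\Gamma\min\{1,\mathrm{He}(p_s,r_s)\}$. Write $d^r-d^p=2\sqrt{d^p}(\sqrt{d^r}-\sqrt{d^p})+(\sqrt{d^r}-\sqrt{d^p})^2$. By (1) and Cauchy–Schwarz, the error is at most $\Gamma^2(2Dm+D^2)\le4\Gamma^4m^2$. ∎

*Proof of Theorem 3.1, cost bound.* Put $b=b_k$, $\ell=\Gamma\lambda$, and
$$X_s=\langle r_s-p_s,Q_C(s,\cdot)\rangle,\qquad G_s=\langle q_s-r_s,Q_C(s,\cdot)\rangle.$$
The two steps ensure $\mathbb E\,\mathrm{He}^2(p_s,q_s)\le\delta$ and $b+\Gamma\,\mathbb EX\le0$. If $\lambda=0$, then $r=q$ and Lemma S.2 gives $b_{k+1}\le4\Gamma^4\delta$. Otherwise, Lemma S.1 with $f=Q_C(s,\cdot)/\Gamma$ gives $G_s\ge0$ and
$$X_s+G_s/2\le\Gamma(3+2/\ell)\,\mathrm{He}^2(p_s,q_s).\tag{3}$$

Suppose $\ell\ge1/(16\Gamma^2)$. Then (3) gives $\mathbb EX^+\le35\Gamma^3\delta$. By (1) and the mismatch bound,
$$b_{k+1}\le b+\Gamma\big(\kappa\,\mathbb EX^+-\kappa^{-1}\mathbb EX^-\big)\le b+\frac{\Gamma}{\kappa}\,\mathbb EX+\Gamma\kappa\,\mathbb EX^+\le\Big(1-\frac1\kappa\Big)b+35\Gamma^4\kappa\delta.$$

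Suppose $0<\ell<1/(16\Gamma^2)$. The linearized constraint is tight, so $\mathbb EX=-b/\Gamma$. Also
$$2\,\mathrm{He}^2(q_s,r_s)\le\mathrm{KL}(q_s\|r_s)+\mathrm{KL}(r_s\|q_s)=\lambda G_s.$$
Averaging (3) gives $\mathbb E\,\mathrm{He}^2(q_s,r_s)\le\ell b^+/\Gamma^2+(3\ell+2)\delta$. Hence
$$m^2\le2\delta+2\,\mathbb E\,\mathrm{He}^2(q_s,r_s)\le b^+/(8\Gamma^4)+7\delta.$$
Lemma S.2 gives $b_{k+1}\le b^+/2+28\Gamma^4\delta$, which suffices since $\kappa\ge2$.

*Reward bound.* Let $b\le0$ and $Y_s=\langle r_s-p_s,Q_R(s,\cdot)\rangle$. If $\lambda=0$, or if no finite $\eta$ exists, then $Y_s\ge0$ for all $s$, and (1) shows that no reward is lost.

Otherwise $p$ and $q$ have the same support, and $\lambda$ is finite. Indeed, $\lambda=\infty$ would make $h$ the minimum of $\hat J^C$ on this support. The feasible policy $p$ would attain it, so $\hat J^C$ would be constant there and $\lambda$ would be $0$. From (2),
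$$\eta Y_s-\lambda X_s=\mathrm{KL}(r_s\|p_s)+\mathrm{KL}(p_s\|r_s)\ge0,\tag{4}$$
$$\lambda X_s=\mathrm{KL}(p_s\|q_s)-\mathrm{KL}(p_s\|r_s)-\mathrm{KL}(r_s\|q_s).\tag{5}$$
Moreover $\mathbb EX=-b/\Gamma\ge0$. Since $p_s\propto q_se^{-\eta Q_R(s,\cdot)}$, Lemma S.1 with $r=p$ gives
$$\mathbb E\,\mathrm{KL}(p_s\|q_s)\le\eta\,\mathbb E\langle q_s-p_s,Q_R(s,\cdot)\rangle\le(6\Gamma\eta+4)\delta.\tag{6}$$

If $\Gamma\eta\le1$, then (5) and (6) give $m^2\le10\delta$, and (4) gives $\mathbb EY\ge0$. By Lemma S.2, the loss is at most $40\Gamma^4\delta\le20\Gamma^4\kappa\delta$.

If $\Gamma\eta>1$, then (4)–(6) give
$$\eta\,\mathbb EY^-\le\lambda\,\mathbb EX^-\le\lambda\,\mathbb EX^+\le10\Gamma\eta\delta.$$
By (1), the loss is at most $\Gamma\kappa\,\mathbb EY^-\le10\Gamma^2\kappa\delta$. ∎

### S.2 Proof of Theorem 3.2(a): Accumulation of the Violation

All our examples have an absorbing state $\bot$ with one action and no reward or cost. At a state with actions $0$ and $1$, the *logit* is $\log(\pi_s(1)/\pi_s(0))$. We write $\sigma(t)=1/(1+e^{-t})$.

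We find the multipliers by monotonicity. In (2), the average KL divergence is continuous and nondecreasing in $\eta$, and $\hat J^C$ is continuous and nonincreasing in $\lambda$. It is therefore enough to exhibit values on both sides of the target.

**Constants.** Put
$$\epsilon=\frac1{\kappa-1},\qquad\omega=\frac\gamma2,\qquad g=\min\Big\{\frac{\Gamma\delta}\epsilon,\frac1{16n}\Big\},\qquad N=5n^2.$$
Let $B_0=2b/\omega\le1/8$ and $a_{-1}=a_n=0$. For $0\le k<n$, define
$$(1+\epsilon)a_k=B_k-\epsilon a_{k-1}+\epsilon g\big(\mathbf 1_{k=0}-\tfrac12\big),\qquad B_{k+1}=a_k+g.\tag{7}$$
Solving,
$$a_0=\Big(1-\frac1\kappa\Big)B_0+\frac g{2\kappa},\qquad a_k=\Big(1-\frac2\kappa\Big)B_k+\frac g{2\kappa}\quad(1\le k<n).\tag{8}$$
So $a_k>0$ and $a_k+g\le B_0+\frac54ng<\frac14$. By induction, (7) also gives $\epsilon a_k\le B_k-B_{k+1}+2g$, so $\epsilon\sum_ka_k\le B_0+2ng\le\frac14$.

Let $M$ be a large parameter. Limits are taken as $M\to\infty$ with all else fixed. The *nominal* multipliers of update $k<n$ are
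$$\bar\eta=NM,\qquad\bar\lambda_k=(2n-2k-1)M,$$
and we put $\beta_k=\sum_{i<k}\bar\lambda_i$.

**The CMDP.** There are three families of two-action states. Both actions lead to $\bot$, and action $0$ has no reward or cost.

| State | Initial mass $\mu$ | Reward, cost of action 1 | Initial logit |
|---|---|---|---|
| bait $x_j$, $0\le j\le n$ | $(1+\mathbf 1_{j=0})\epsilon\omega g$ | $(2n-2j)/N,\ 1$ | $j^2M$ |
| decoy $y_j$, $0\le j<n$ | $\epsilon\omega a_j$ | $0,\ 1$ | $\beta_{j+1}$ |
| clock $z_j$, $0\le j<n$ | $2(\Gamma\delta-\mu(x_j)\log2)/(NM)$ | $1,\ 0$ | $-(j+1)NM$ |

The clock masses are positive because $\mu(x_j)\le\gamma\Gamma\delta$.

There is also a root $o$, with $\mu(o)=\frac12$ and actions $0,\dots,n$. Action $j$ leads to $x_{j-1}$ with probability $g$ (if $j\ge1$), to $y_j$ with probability $a_j$, and otherwise to $\bot$. Its reward is $j/n$, and its cost is
$$\tfrac12+j\gamma g\big(\tfrac12-\tfrac\epsilon4\big)-\gamma g\mathbf 1_{j\ge1}-\gamma a_j\in[0,1].$$
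The remaining initial mass goes to $\bot$. The baits have total mass at most $3/32$ and the decoys at most $1/8$, so $\mu(\bot)\ge\frac14$ for large $M$. We choose the initial policy at $o$ below, and set $h=J^C(\pi^0)-b$.

Write $\nu=\Gamma d^\pi$. Then $\nu=\mu$ at the root and the clocks, while
$$\nu(x_j)=\mu(x_j)+\omega g\,\pi_o(j+1),\qquad\nu(y_j)=\omega a_j\big(\epsilon+\pi_o(j)\big),$$
with $\pi_o(n+1)=0$. These vary by a factor of at most $1+1/\epsilon=\kappa$. Also $d^\pi(\bot)\ge\frac14$, and it varies by at most $(\gamma-\gamma^2)/2\le\frac18$. So the mismatch is at most $\kappa$.

**The nominal run.** Under the nominal multipliers, the logits of $x_j$, $y_j$ and $z_j$ at integer time $k$ are
$$(k-j)^2M,\qquad\beta_{j+1}-\beta_k,\qquad(k-j-1)NM.$$
The reward step adds $(2n-2j)M$, $0$ and $NM$ to them. At integer and half-integer times up to $n$, the probability of action $1$ therefore has the following limits.

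- At $x_j$ it is $1$, except at time $j$, when it is $\frac12$.
- At $y_j$ it is $1$ before time $j+1$, then $\frac12$ at times $j+1$ and $j+\frac32$, and $0$ afterwards.

These limits determine the limiting action values at the root, which we use to define its nominal run. At time $k<n$ they satisfy
$$Q_C(o,k+1)-Q_C(o,k)=\gamma g\big(\tfrac12-\tfrac\epsilon4\big)-\tfrac12\gamma g=-\tfrac14\gamma g\epsilon.\tag{9}$$

Let $D_j=\log(\pi_o(j+1)/\pi_o(j))$. Each reward step raises $D_j$ by at least $NM(1/n-2n/N)=3nM$. Each projection changes it by at most $2nM$, since $Q_C\in[0,1]$. By (9), the projection of update $j$ raises $D_j$ by $\bar\lambda_j\gamma g\epsilon/4$. Choose the initial $D_j$ so that it crosses zero halfway through this rise.

The sequence $D_j$ increases along integer times, along half-integer times, and in each reward step. So, for some $c>0$, we have $D_j\le-cM$ up to time $j+\frac12$ and $D_j\ge cM$ from time $j+1$. Hence the root plays action $k$ at times $k$ and $k+\frac12$, with exponentially small exceptional probability.

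**The actual run.** We show by induction that the actual multipliers are within $o(1)$ of the nominal ones, and that $b_k\to\omega B_k/2$. Suppose this holds for $b_k$ and for the multipliers of earlier updates. Then the logits at time $k$ are within $o(1)$ of nominal at baits, decoys and clocks, and within $o(M)$ at the root.

Try $\eta=\bar\eta+t$ with $t$ fixed. All log-probabilities are $O(M)$. A state thus has vanishing KL divergence if the same action has probability exponentially close to $1$ before and after the step. This covers the root, all baits but $x_k$, and the clocks $z_j$ with $j>k$. Decoys do not change. Clocks with $j<k$ have bounded divergence and weight $O(1/M)$. The divergence is $\log2+o(1)$ at $x_k$ and $(\sigma(t)+o(1))NM$ at $z_k$. Therefore
$$\Gamma\,\mathbb E\,\mathrm{KL}(q_s\|p_s)\to\mu(x_k)\log2+2\sigma(t)\big(\Gamma\delta-\mu(x_k)\log2\big).$$
This is strictly increasing in $t$ and equals $\Gamma\delta$ at $t=0$. So $\eta=\bar\eta+o(1)$.

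Next try $\lambda=\bar\lambda_k+t$. In the limit, the following changes from $p$ to $r$ contribute to $\hat J^C(r)$.

| State | Change (root action, or probability of action 1) | Contribution |
|---|---|---|
| $o$ | $k\to k+1$ | $-\omega\epsilon g/4$ |
| $x_k$ | $\frac12\to1$ | $(1+\mathbf 1_{k=0})\omega\epsilon g/2$ |
| $x_{k+1}$ | $1\to\sigma(-t)$ | $-\sigma(t)\,\omega\epsilon g$ |
| $y_k$ | $1\to\sigma(-t)$ | $-\sigma(t)\,\omega(1+\epsilon)a_k$ |
| $y_{k-1}$ (if $k\ge1$) | $\frac12\to0$ | $-\omega\epsilon a_{k-1}/2$ |

Adding $\omega B_k/2$ to these gives the limit of $\hat J^C(r)-h$. It is strictly decreasing in $t$, and it vanishes at $t=0$ by (7). So the update is regular and $\lambda=\bar\lambda_k+o(1)$.

Since $\hat J^C(r)=h$, identity (1) gives
$$b_{k+1}=\sum_s\big(\nu^r(s)-\nu^p(s)\big)\langle r_s-p_s,Q_C(s,\cdot)\rangle.$$
Only two terms survive in the limit. At $x_k$, the weight rises by $\omega g$ and the cost rises by $\frac12$. At $y_k$, the weight falls by $\omega a_k$ and the cost falls by $\frac12$. Thus $b_{k+1}\to\omega(g+a_k)/2=\omega B_{k+1}/2$, completing the induction.

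We have $\omega g/2\ge\Delta$. By (8), the claimed inequalities hold in the limit with slack at least $\omega g/(4\kappa)$, so they hold for large $M$. Finally, playing action $0$ at $o$ and $y_0$ lowers $J^C(\pi^0)$ by $\omega(1+\epsilon)a_0-o(1)>b$. So a strictly feasible policy exists. ∎

**Longer runs.** Corollary 3.3 needs a run of $K>n$ defined updates with $b=0$, which we obtain as follows. Add to the root one action that leads to $\bot$ with no reward or cost. Give it initial log-probability $-WM$, for a large constant $W$, and renormalize. Its probability stays exponentially small during the first $n$ updates, so the proof above is unchanged.

For later updates, note that under any policy $p$, the root has action values in $[0,1]$. Let $r$ play the new action at $o$ and action $0$ at all baits and decoys. Then $\hat J^C_p(r)\le J^C(p)-\frac12V_C^p(o)-\sum_{s\ne o}\mu(s)V_C^p(s)=0<h$, where $V_C^p$ is the cost value function. So the linearized constraint is always strictly feasible.

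It remains to keep $\eta$ finite, so that the policies keep full support. For $i=1,\dots,K$, add a further clock $z'_i$ with reward $1$ and no cost for action $1$, and with initial mass $1/(KM)$ taken from $\bot$. Choose their initial logits $-W_1,\dots,-W_K$ in turn, each much larger in size than the one before. A clock whose logit is below $-KM\Gamma\delta$ forces $\eta$ to be finite, since moving it to action $1$ would exceed the trust region. Taking $W_1\ge M^3$ makes these clocks negligible in the first $n$ updates.

Suppose now that $z'_i$ has logit at most $-W_i/2$ before some update. Then the trust region gives it probability at most $\frac12$ after that update, provided $W_i$ is large. So the sum of all reward multipliers up to and including that update is at most $W_i$. If $W_{i+1}\ge2W_i$, the clock $z'_{i+1}$ has logit at most $-W_{i+1}/2$ before the next update. By induction, all $K$ updates are regular.

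### S.3 Proof of Theorem 3.2(b): Loss of Reward

Let $\zeta=M^{-1/2}$ and $g=\min\{1,(\kappa-1)\Gamma\delta\}$. The states are $o,x,y,\bot$, with $\mu(o)=\frac12$, $\mu(x)=m$ and $\mu(y)=2m$, where $m$ is chosen below.

At $x$ and $y$, both actions lead to $\bot$, and action $0$ has no payoff. Action $1$ has cost $1$, with reward $1$ at $x$ and $1-\zeta$ at $y$. At $o$, action $1$ has no payoff and leads to $y$ with probability $g$, and otherwise to $\bot$. Action $0$ leads to $\bot$, with reward $\gamma g(1-\zeta)/2$ and cost $\gamma g/2+\zeta$.

Initially, action $1$ has probability $\frac12$ at $x$ and $y$, and $1/M$ at $o$. Set $h=J^C(\pi^0)$. Playing action $0$ at $x$ gives a strictly feasible policy.

The two root actions have equal reward values, so the reward step leaves $o$ unchanged. With $\eta=M$, the divergences at $x$ and $y$ tend to $\log2$. Choose $m$ so that the trust region is tight at $\eta=M$. This is a linear equation, whose solution tends to $\Gamma\delta/(3\log2)$. Since $\Gamma\delta\le\frac18$, we have $\mu(\bot)\ge\frac14$ for large $M$. The visitation ratio at $y$ is $1+\gamma g/(4m)\le\kappa$, and $\bot$ is handled as in Section S.2.

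Try $\lambda=M-\sqrt M+t$. The new logits at $x$, $y$ and $o$ are
$$\sqrt M-t,\qquad-t,\qquad\lambda\zeta-\log(M-1).$$
The first and last tend to $+\infty$. The root contributes $O(\zeta)$ to $\hat J^C$, so
$$\hat J^C(r)-h=\tfrac12m+2m\big(\sigma(-t)-\tfrac12\big)+o(1).$$
Hence the update is regular, and the probability of action $1$ at $y$ tends to $\frac14$. The change in reward is
$$\tfrac12m-\tfrac12m+\tfrac12\big(\tfrac14\gamma g-\tfrac12\gamma g\big)+o(1)=-\tfrac18\gamma g+o(1).$$
Since $g\ge\frac12\min\{1,\kappa\delta\}$, the claim holds for large $M$. ∎

### S.4 Proof of Theorem 4.1: Permanent Failure of Recovery

The states are $o,v,u,w,\bot$, and the process starts at $o$. A pair $(R,C)$ in the table is a reward and a cost, followed by a move to $\bot$. The other moves have no payoff.

| State | Action 0 | Action 1 |
|---|---|---|
| $o$ | $\big(\frac54\gamma^2\tau,\ \gamma^2(1-\tau)\big)$ | move to $v$ |
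| $v$ | move to $w$ | move to $u$ |
| $u$ | $(0,\ 0)$ | $(1,\ 1)$ |
| $w$ | $\big(\frac32\tau,\ 0\big)$ | $\big(\frac32\tau+\frac12,\ 1-\tau\big)$ |

The smallest and largest values of $J^C$ are $0$ and $\gamma^2$.

In this section, $p_s$ denotes the probability of action $1$. Let $\phi_o,\phi_v,\phi_u,\phi_w$ be the logits divided by $\gamma^2,\gamma,1,1$ respectively. Put
$$V_R=p_vp_u+(1-p_v)\big(\tfrac32\tau+\tfrac12p_w\big),\qquad V_C=p_vp_u+(1-p_v)(1-\tau)p_w.$$
In the order $(o,v,u,w)$, update (2) adds $\eta G_R-\lambda G_C$ to $\phi$, where
$$G_R=\big(V_R-\tfrac54\tau,\ \ p_u-\tfrac32\tau-\tfrac12p_w,\ \ 1,\ \ \tfrac12\big),$$
$$G_C=\big(V_C-1+\tau,\ \ p_u-(1-\tau)p_w,\ \ 1,\ \ 1-\tau\big).$$
With $P=(1,\ p_o,\ p_op_v,\ p_o(1-p_v))$,
$$\gamma^{-2}\hat J^C(r)=(1-\tau)(1-p_o)+p_oV_C+\sum_sP_s\,(r_s-p_s)\,G_C(s).\tag{10}$$

For $E>0$, let $\mathcal T(E)$ be the set of policies with
$$\phi_o=-\frac{\tau E}4,\qquad-\frac{\phi_v}E\in\Big(\frac\tau8,\frac\tau4\Big),\qquad-\frac{\phi_w}E\in\Big(\frac1{16},\frac14\Big),\qquad|p_u-2\tau|<\frac\tau{100}.$$
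We show that two updates return the policy to such a set with a larger $E$.

**Lemma S.3.** *There is $E_0=E_0(\gamma,\tau)$ with the following property. Let $E\ge E_0$ and $\pi^k\in\mathcal T(E)$, and let $\delta_k,\delta_{k+1}\in[e^{-\sqrt E},(1-\gamma)\tau/2]$. Then the next two updates are regular, $\pi^k$ and $\pi^{k+1}$ have cost at least $\gamma^2(1-2\tau)$, and $\pi^{k+2}\in\mathcal T(E')$ for some $E'\ge3E$.*

*Proof.* All $o(\cdot)$ and $O(\cdot)$ terms are as $E\to\infty$, uniformly over the policy and the radii. Put $\xi=(1-2\tau)/(1-\tau)\in(0,1)$.

*First update.* The probabilities $p_o,p_v,p_w$ are exponentially small in $E$. So $\gamma^{-2}J^C(p)=1-\tau+o(1)$, and
$$G_R=\big(\tfrac14\tau,\ p_u-\tfrac32\tau,\ 1,\ \tfrac12\big)+o(1),\qquad G_C(o)=-(1-\tau)+o(1).$$
For any $q$, the states $v,u,w$ contribute $O(Ep_o)$ to the average KL divergence.

Fix $\zeta\in(0,1)$. At $\eta=(1-\zeta)E$, the probability $q_o$ is exponentially small. So is the divergence at the root, which is at most $q_o\log(1/p_o)$. The total is thus below $e^{-\sqrt E}$. At $\eta=(1+\zeta)E$, the divergence at the root tends to infinity. Hence $\eta=(1+o(1))E$, and $q$ has $\phi_o=o(E)$. Moreover $q_o=O(1/E)$, because the divergence at the root is bounded and is at least $q_o\log(1/p_o)-\log2$.

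By (10), uniformly in $\lambda$,
$$\gamma^{-2}\hat J^C(r)=(1-\tau)(1-r_o)+o(1).$$
As $\lambda$ grows, $r_o$ increases from $o(1)$ to $1$. So the update is regular, with $r_o=\xi+o(1)$. The new $\phi_o$ is $O(1)$, which forces $\lambda=o(E)$. Up to $o(1)$, the new policy therefore has
$$\phi_v/E\in[0.24\tau,\ 0.385\tau],\qquad\phi_u/E=1,\qquad\phi_w/E\in\big[\tfrac14,\tfrac7{16}\big].\tag{11}$$

*Second update.* Now $p_o=\xi+o(1)$, and $p_v,p_u,p_w=1-o(1)$. So $\gamma^{-2}J^C(p)=1-\tau+\xi\tau+o(1)$, and
$$G_R(o)=1-\tfrac54\tau+o(1),\qquad G_C=(\tau,\ \tau,\ 1,\ 1-\tau)+o(1).$$
As $\eta$ grows, the divergence at the root increases to $\log(1/\xi)+o(1)$. Since $\log(1/\xi)>\tau\ge2\Gamma\delta_{k+1}$, the trust region becomes tight at some $\eta=O(1)$.

For $\lambda\ge E/2$, (11) gives $r_o,r_v=o(1)$. Then (10) and the identity $1-2\tau=\xi(1-\tau)$ give
$$\gamma^{-2}\big(\hat J^C(r)-h\big)=1-2\tau-\xi\tau-\xi(1-r_u)+o(1)=\xi(r_u-2\tau)+o(1).$$
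This is positive at $\lambda=E/2$, where $r_u=1-o(1)$, and negative for large $\lambda$. So the update is regular, with $r_u=2\tau+o(1)$. The new $\phi_u$ is $O(1)$, which forces $\lambda=(1+o(1))E$.

The new $\phi_o$ is $-(\tau+o(1))E$, so we may write it as $-\tau E'/4$ with $E'=(4+o(1))E$. By (11) and $\tau\le\frac18$, up to $o(1)$,
$$-\phi_v/E'\in[0.15\tau,\ 0.19\tau],\qquad-\phi_w/E'\in\big[\tfrac7{64},\tfrac3{16}\big].$$
These intervals lie strictly inside those defining $\mathcal T(E')$. ∎

*Proof of Theorem 4.1.* Take as initial set the union of $\mathcal T(E)$ over $E>\max\{E_0,(5A/4)^2\}$, which is nonempty and open. We apply Lemma S.3 repeatedly. After $2j$ updates, the policy lies in $\mathcal T(E_j)$ with $E_j\ge3^jE$. Since $\sqrt3>(5/4)^2$, we have $\sqrt{E_j}\ge A(5/4)^{2j+1}$. So $\delta_{2j}$ and $\delta_{2j+1}$ satisfy the hypothesis of the lemma, and the induction continues. ∎
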